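# A SHORT PROOF OF THE COST BOUNDS FOR COUPLED GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating the win probability of one generator against another requires sampled responses and paid comparisons. When the generators are coupled and disagree with probability $q$, the two costs at small error $\varepsilon$ scale as $q/\varepsilon^2$ and $q^2/\varepsilon^2$, and a single instance forces both. We give an elementary proof of this known result. For the lower bound, we rank responses so that each comparison reads one hidden sign, and we perturb the instance in two opposite directions. The product of the two likelihood ratios factors into differences of squares, and the arithmetic–geometric mean inequality then yields both costs. The argument needs no relative entropy, augmented transcript, or truncated execution. For the upper bound, one pathwise inequality replaces the tail analysis of the stopping time. Both theorems hold over their full parameter ranges, with better constants.

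## 1 INTRODUCTION

Two language models are often compared by asking a judge to choose between their responses to a common prompt. If the models share their sampling randomness, their responses frequently coincide (Benz et al., 2026). Anonymous (2026) and Luo & Cheng (2026) show how much this agreement saves when the target is the win probability of independently drawn responses. Their Theorem 2 bounds the generation and judgment costs of a sequential estimator. Their Theorem 3 shows that every accurate algorithm pays both leading costs on one instance, even when the judge follows a strict ranking.

Most of the work lies in the lower bound. Its original proof uses two groups of responses, one for each resource, and runs a separate relative-entropy argument for each. The judgment argument also enlarges the transcript with hidden bits, controls their conditional laws, truncates the execution, and splits into two cases.

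We remove these steps with two choices. First, response $j$ has quality $+j$ or $-j$. The ranking is strict, and a comparison is the same as a query for the sign of the larger index. Second, we place the hard instance midway between two alternatives. Multiplying their likelihood ratios cancels the first-order terms on every transcript, so there is no random fluctuation to control. One short lemma then applies to both resources.

We also shorten the proof of the upper bound. The last inspection at which the procedure continued gives a linear inequality for its stopping time, and taking expectations finishes the argument. We keep the original theorem numbers. The lower-bound proof invokes no outside theorem. The upper-bound proof invokes only the inequalities of Ville and Hoeffding, and only for accuracy.

## 2 COUPLED COMPARISON

We use the model of Anonymous (2026). At a prompt $X\sim\mathcal D$, two generators have response laws $P_X$ and $Q_X$. A *generation call* returns a pair $(A,B)$ from a fixed coupling of these laws, using fresh randomness. A *judgment* evaluates a fixed comparator $h_X(a,a')\in[0,1]$ with

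$$h_X(a,a')+h_X(a',a)=1. \tag{1}$$

The target and the mismatch probability are

$$W=\mathbb E_X\,\mathbb E_{(A,B)\sim P_X\times Q_X}\,h_X(A,B),\qquad q=\mathbb P(A\ne B), \tag{2}$$

where $q$ is computed under the coupling and averaged over prompts. Write $G$ and $J$ for the numbers of generation calls and judgments made by an algorithm. Values it already knows, such as $h_X(a,a)=1/2$ or a cached reply, require no query. Logarithms are natural unless marked otherwise.

### 2.1 THE BLOCK SCORE

A *block* consists of a fresh prompt and two generation calls at that prompt. Its crossed score and mismatch indicator are

$$T=\tfrac12\big[h_X(A_1,B_2)+h_X(A_2,B_1)\big],\qquad Z=\mathbf 1\{A_1\ne B_1\text{ or }A_2\ne B_2\}.$$

The following facts come from the original paper. We include the proof for completeness.

**Lemma 1** (Block properties)**.** *We have $\mathbb ET=W$, $\mathbb EZ\le 2q$, and $\operatorname{Var}(T)\le q/2$. Computing $T$ takes at most $2Z$ judgments.*

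*Proof.* Given $X$, both $(A_1,B_2)$ and $(A_2,B_1)$ have law $P_X\times Q_X$, so $\mathbb ET=W$. A union bound gives $\mathbb EZ\le2q$. If $Z=0$, then (1) forces $T=1/2$ and no judgment is needed. Hence $\operatorname{Var}(T)\le\mathbb E(T-1/2)^2\le\mathbb EZ/4$. □

### 2.2 COUNTING UP TO A RANDOM TIME

Suppose $V_1,V_2,\ldots\ge0$ have common mean $\nu$, and $N$ is a random count for which $\{N\ge k\}$ is independent of $V_k$ for every $k$. Summing term by term gives Wald's identity (Wald, 1944):

$$\mathbb E\sum_{k\le N}V_k=\sum_{k\ge1}\nu\,\mathbb P(N\ge k)=\nu\,\mathbb EN. \tag{3}$$

All terms are nonnegative, so $N$ may be infinite.

## 3 STOPPING AND RESOURCE BOUNDS

### 3.1 AN UPPER BOUND FROM THE LAST FAILED CHECK

We analyze the original stopping rule without modification. Let $Y_1,Y_2,\ldots\in[0,1]$ have running average $\bar Y_n$. Fix a tolerance $e\in(0,1)$, a failure probability $\delta\in(0,1)$, and an integer $b\ge1$. Set

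$$K=\lceil\log_2(1/e)\rceil+1,\qquad M_n^\pm(y)=\frac1K\sum_{j=1}^K\prod_{i=1}^n\big[1\pm2^{-j}(Y_i-y)\big].$$

At each positive multiple $n$ of $b$, the rule makes two checks:

$$\big[\bar Y_n-e\le0\ \text{ or }\ M_n^+(\bar Y_n-e)\ge4/\delta\big],\qquad\big[\bar Y_n+e\ge1\ \text{ or }\ M_n^-(\bar Y_n+e)\ge4/\delta\big].$$

It stops when both pass or when it reaches $n_H=\lceil\log(4/\delta)/(2e^2)\rceil$, whichever comes first. Call the stopping time $N$; the output is $\bar Y_N$. *Crossed comparison* applies this rule to independent block scores with $e=\varepsilon$.

**Theorem 2** (Upper bound)**.** *If the $Y_i$ are iid with mean $\mu$ and variance $v$, then $\mathbb P(|\bar Y_N-\mu|>e)\le\delta$. For $e,\delta\le1/4$ and $L=\log(4K/\delta)$,*

$$\mathbb EN\le 8\,\frac{v+e}{e^2}\,L+2b. \tag{4}$$

*In this range, the costs of crossed comparison obey*

$$\mathbb EG\le8\,\frac{q+2\varepsilon}{\varepsilon^2}\,L+4b,\qquad \mathbb EJ\le16\,\frac{q(q+2\varepsilon)}{\varepsilon^2}\,L+8qb. \tag{5}$$

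*In particular, $J=0$ almost surely when $q=0$.*

A failed check bounds every product in the corresponding mixture. We follow a single product, chosen in advance from the true variance. Its bound at the last failed check involves only $N$ and $\sum_{i\le N}(Y_i-\mu)^2$, whose expectations are related by (3). Appendix A contains the proof.

### 3.2 TWO LOWER BOUNDS FROM ONE INEQUALITY

Call an algorithm *accurate* on a class if, on every instance, it halts and returns $\widehat W$ with $|\widehat W-W|\le\varepsilon$ with probability at least $1-\delta$. It may be randomized, know $q$ and the whole class, and interleave its queries adaptively. It may compare any two responses, whether or not it has generated them.

**Theorem 3** (Lower bounds on one instance)**.** *Let $q\in(0,1]$, $0<\varepsilon\le q/64$, and $0<\delta\le1/16$. There is a finite class of instances, each with mismatch probability $q$ and a comparator induced by distinct scalar qualities, with the following property. For every algorithm accurate on the class, some instance satisfies both*

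$$\mathbb EG\ge\frac1{40}\,\frac{q}{\varepsilon^2}\log(1/\delta)\qquad\text{and}\qquad\mathbb EJ\ge\frac1{40}\,\frac{q^2}{\varepsilon^2}\log(1/\delta). \tag{6}$$

*The instances have one prompt and at most $(q/\varepsilon)^2\log(1/\delta)$ responses.*

Both inequalities follow from the next lemma. In its applications, $w_0(t)$ is the probability of seeing transcript $t$ and declaring a tie when the tie is real. The weights $w_+(t)$ and $w_-(t)$ are the same probabilities under two alternatives on which that answer is wrong.

**Lemma 4** (Opposite alternatives)**.** *Let $w_0,w_+,w_-$ be nonnegative functions on a countable set, with $\sum w_0\ge1-\delta$ and $\sum w_\pm\le\delta$, where $0<\delta\le1/16$. Let $n$ and all values $D(t)$ be nonnegative integers. If*

$$w_+(t)\,w_-(t)\ge\delta\,w_0(t)^2\qquad\text{whenever }D(t)\le n, \tag{7}$$

*then $\sum_t w_0(t)D(t)\ge\frac{11}{16}(n+1)$.*

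*Proof.* If $D(t)\le n$, the arithmetic–geometric mean inequality gives $w_0(t)\le[w_+(t)+w_-(t)]/(2\sqrt\delta)$. These $t$ therefore carry $w_0$-weight at most $\sqrt\delta$. The others have $D(t)\ge n+1$ and carry weight at least $1-\delta-\sqrt\delta\ge11/16$. □

The hard instance has equally many responses above and below an anchor. For generation, the alternatives tilt the sampling probabilities toward either side, and each mismatch contributes a factor $(1+\eta)(1-\eta)$ to $w_+w_-/w_0^2$. For judgment, they change how many responses lie on each side, and each sign read contributes a factor of the same form. With $\eta$ of order $\varepsilon/q$, condition (7) holds for $n$ of order $(q/\varepsilon)^2\log(1/\delta)$. The algorithm thus needs that many judgments and that many mismatches. Each mismatch costs $1/q$ generation calls on average, which explains the two powers of $q$. Appendix B contains the proof.

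## 4 COMPARING THE PROOFS

The only earlier proofs we know are those of the source work. Table 1 refers to Appendices A and B of Anonymous (2026). The main text of Luo & Cheng (2026) states the same theorems and outlines the same lower-bound argument.

Table 1: Ingredients and constants, with $\Lambda=(q/\varepsilon)^2\log(1/\delta)$.

| | Original proof | This proof |
|---|---|---|
| Responses besides the anchor | Hidden table and two known responses | Hidden table |
| One comparison | Up to two bits, exposed in an augmented transcript | One sign |
| Change of measure | Relative-entropy chain rule, limits of prefixes, data processing | Difference of squares and Lemma 4 |
| Long executions | Truncation, Markov's inequality, two cases | No separate step |
| Expected stopping time | Data-dependent bet, Bernstein's inequality, tail integral | Fixed bet and (3) |
| Constants in (6) | $1/150$ and $1/22000$ | $1/40$ and $1/40$ |
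| Number of responses | At least $1024\Lambda$ | At most $\Lambda$ |
| Constant in (4) | $24$ | $8$ |

**Steps that are retained.** The deterministic anchor and the uniform priors on tables with a fixed sum come from the original proof. So does the final step, which combines a generation bound for every balanced table with a judgment bound on average. In Theorem 2, the accuracy argument, the quadratic bound on the logarithm, and the passage from (4) to (5) are also the original ones.

**Why truncation is unnecessary.** Sampling without replacement becomes very informative once most of a table has been read. A relative-entropy bound averages over all executions, so the original proof cuts off the long ones. Condition (7) concerns only transcripts with small cost. The other transcripts already contribute what the lower bound requires.

## 5 RELATED WORK

**Query bounds for averages.** Canetti et al. (1995) prove lower bounds for estimating the average of a bounded function from queries. Bar-Yossef et al. (2001) develop Hellinger-distance bounds for sampling algorithms. Once comparisons are identified with sign queries, the judgment part of Theorem 3 is a problem of this classical kind. We prove the expected-cost bound on balanced inputs directly.

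**Change of measure.** The original lower bound follows the relative-entropy method of Kaufmann et al. (2016). Bounding the expected sample size at a distribution between two alternatives is the approach of Hoeffding (1960), and the geometric mean of two likelihoods underlies the affinity of Bhattacharyya (1943). Mannor & Tsitsiklis (2004) bound likelihood ratios on short executions, pairing factors $1+x$ and $1-x$ along the way. Lemma 4 is an elementary form of these ideas, and we do not claim it as a new principle. Our contribution is a construction in which it gives both resource bounds through exact products. The ranking inserts each new response at the top or the bottom, much as a threshold graph is built by adding dominating or isolated vertices.

**Stopping times for betting.** The stopping rule rests on the confidence sequences of Waudby-Smith & Ramdas (2024). Wald's identity is a standard route to expected stopping times, used recently by Agrawal et al. (2025) and Sandoval et al. (2026). Orabona (2026) obtains sharp asymptotics for the time a betting confidence sequence takes to reach a given width. Appendix A applies this drift method to a check whose candidate mean moves with the sample average.

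## 6 CONCLUSION

The generation and judgment lower bounds for coupled generators are two applications of one inequality, counting mismatches in one case and comparisons in the other. The expected cost of the stopping rule follows from its last failed check. These arguments recover both theorems in full. They leave unchanged the gap between $\log(4K/\delta)$ in the upper bound and $\log(1/\delta)$ in the lower bound.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. No experiments or machine verification were performed.

## A ACCURACY AND COST OF THE STOPPING RULE

This appendix proves Theorem 2.

**Accuracy.** We use two classical inequalities. A nonnegative martingale started at one ever reaches a level $c>0$ with probability at most $1/c$ (Ville, 1939). For iid variables in $[0,1]$, $\mathbb P(|\bar Y_n-\mu|>e)\le2\exp(-2ne^2)$ (Hoeffding, 1963).

Both $M_n^+(\mu)$ and $M_n^-(\mu)$ are nonnegative martingales started at one. On $[0,1]$, the function $M_n^+$ decreases and $M_n^-$ increases. Suppose $N<n_H$, so both checks passed. If $\bar Y_N-e>\mu$, then $\bar Y_N-e\in(0,1)$ and

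$$M_N^+(\mu)\ge M_N^+(\bar Y_N-e)\ge4/\delta.$$

Likewise, $\bar Y_N+e<\mu$ forces $M_N^-(\mu)\ge4/\delta$. Each event has probability at most $\delta/4$. An error with $N=n_H$ has probability at most $2\exp(-2n_He^2)\le\delta/2$. The total is at most $\delta$.

**A fixed bet.** Now let $e\le1/4$. Since $v\le1/4$, the number $e/[2(v+e)]$ lies in $[e,1/2]$. As $2^{-K}\le e/2$, some deterministic $\lambda\in\{2^{-1},\ldots,2^{-K}\}$ satisfies

$$\frac{e}{4(v+e)}\le\lambda\le\frac{e}{2(v+e)}. \tag{8}$$

**The last failed check.** Let $n\ge0$ be the largest multiple of $b$ strictly below $N$, so $N-b\le n<N$. We claim that on every sample path

$$\lambda en\le L+\lambda^2\sum_{i\le N}\big[e^2+(Y_i-\mu)^2\big]. \tag{9}$$

This is immediate if $n=0$. Otherwise, a check failed at time $n$. Put $x_i=e\pm(Y_i-\bar Y_n)$, with the sign of the mixture in that check. Its candidate mean lies in $(0,1)$, so $|x_i|\le1$. The mixture is below $4/\delta$, so $\prod_{i\le n}(1+\lambda x_i)<4K/\delta$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

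$$L\ge\lambda\sum_{i\le n}x_i-\lambda^2\sum_{i\le n}x_i^2=\lambda en-\lambda^2\sum_{i\le n}\big[e^2+(Y_i-\bar Y_n)^2\big].$$

The last sum can only grow if we replace $\bar Y_n$ by $\mu$ and then extend it to $N$ terms. This proves (9).

**Expected costs.** Take expectations in (9), using (3), the bound $e^2\le e$, and (8):

$$\lambda e(\mathbb EN-b)\le L+\lambda^2(e^2+v)\,\mathbb EN\le L+\tfrac12\lambda e\,\mathbb EN.$$

Since $\mathbb EN\le n_H$ is finite, $\mathbb EN\le2L/(\lambda e)+2b$. The lower bound in (8) now gives (4).

For crossed comparison, $G=2N$ and Lemma 1 gives $v\le q/2$. The same lemma and (3) give $\mathbb EJ\le2\,\mathbb E\sum_{i\le N}Z_i\le4q\,\mathbb EN$. Substituting (4) yields (5). □

## B BOTH LOWER BOUNDS FROM A SIGNED RANKING

This appendix proves Theorem 3.

**Parameters.** Put $\Lambda=(q/\varepsilon)^2\log(1/\delta)$ and $\gamma=5\varepsilon/q\le5/64$, and set

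$$n=\lfloor\Lambda/26\rfloor,\qquad m=10n,\qquad d=\lfloor9\gamma n\rfloor,\qquad\eta=d/m.$$

These choices ensure that

$$\frac{4\varepsilon}q<\eta\le\frac d{m-n}\le\gamma,\qquad(1-\gamma^2)^n\ge\delta,\qquad\frac{11}{16}(n+1)\ge\frac\Lambda{40}. \tag{10}$$

For the first chain, $\gamma\Lambda\ge320\log16$ gives $\gamma n\ge1$, so $8\gamma n<d\le9\gamma n$. The second inequality follows from $-\log(1-\gamma^2)\le\gamma^2/(1-\gamma^2)\le26\varepsilon^2/q^2$. The third follows from $n+1>\Lambda/26$.

**The instances.** There is one prompt, and the responses are $0,1,\ldots,2m$. Their number is $20n+1\le\Lambda$. Given $\sigma\in\{-1,+1\}^{2m}$, response $0$ has quality $0$ and response $j\ge1$ has quality $\sigma_j\,j$. The qualities are distinct, and the higher one wins. Of two qualities, the one with larger absolute value decides the comparison by its sign:

$$h_\sigma(j,i)=1-h_\sigma(i,j)=\frac{1+\sigma_j}2\qquad(0\le i<j\le 2m). \tag{11}$$

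A generation call returns $(A,0)$, where

$$P_{\theta,\sigma}(A=0)=1-q,\qquad P_{\theta,\sigma}(A=j)=\frac{q(1+\theta\sigma_j)}{2m}\quad(j\ge1). \tag{12}$$

Let $\bar\sigma$ be the average of the signs. The class consists of all $(\theta,\sigma)$ with

$$(\theta,\bar\sigma)\in\{(0,0),\ (\eta,0),\ (-\eta,0),\ (0,\eta),\ (0,-\eta)\}.$$

Here $\bar\sigma=\pm\eta$ means that exactly $m\pm d$ signs are positive. Since $|\theta|<1$ and $\theta\bar\sigma=0$, formula (12) defines a probability law with mismatch exactly $q$. By (11),

$$W=\frac12+\sum_{j=1}^{2m}\frac{q(1+\theta\sigma_j)}{2m}\cdot\frac{\sigma_j}2=\frac12+\frac q2(\theta+\bar\sigma).$$

Fix an accurate algorithm, and say that it *accepts* if it halts with $|\widehat W-1/2|\le\varepsilon$. When $\theta=\bar\sigma=0$, it accepts with probability at least $1-\delta$. On every other instance $|W-1/2|=q\eta/2>2\varepsilon$, so it accepts with probability at most $\delta$.

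**Transcript weights.** A transcript $t$ is a finite list of queries and replies, so there are countably many. Let $w_{\theta,\sigma}(t)$ be the probability that the algorithm produces exactly $t$ and then accepts. If $a_1,\ldots,a_g$ are the first-generator responses in $t$, then

$$w_{\theta,\sigma}(t)=\pi(t)\cdot\prod_{k=1}^gP_{\theta,\sigma}(A=a_k)\cdot\mathbf 1\{h_\sigma\text{ agrees with the judgments in }t\}. \tag{13}$$

Here $\pi(t)$ is the probability, over the algorithm's own randomness, that it makes the listed queries and then accepts when it is fed the listed replies. This factor accounts for all adaptivity and does not depend on the instance. The sum of $w_{\theta,\sigma}$ over all transcripts is the acceptance probability.

**Generation cost.** Fix any $\sigma$ with $\bar\sigma=0$. Take $w_0=w_{0,\sigma}$ and $w_\pm=w_{\pm\eta,\sigma}$, and let $D$ count the generation calls with $A\ne0$. Because $(1+\eta\sigma_j)(1-\eta\sigma_j)=1-\eta^2$, equations (12) and (13) give

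$$w_+(t)\,w_-(t)=(1-\eta^2)^{D(t)}\,w_0(t)^2.$$

Condition (7) follows from (10), so Lemma 4 gives $\mathbb E_{0,\sigma}D\ge\sum_tw_0(t)D(t)\ge\Lambda/40$. The decision to make a $k$th generation call is independent of that call's outcome. Hence $\mathbb E_{0,\sigma}D=q\,\mathbb E_{0,\sigma}G$ by (3), and

$$\mathbb E_{0,\sigma}G\ge\frac{\Lambda}{40q}\qquad\text{for every }\sigma\text{ with }\bar\sigma=0. \tag{14}$$

**Judgment cost.** Now let $w_0$ and $w_\pm$ be the uniform averages of $w_{0,\sigma}$ over the vectors with $\bar\sigma=0$ and $\bar\sigma=\pm\eta$, respectively. Averaging preserves the bounds on the acceptance probability. Let $D(t)$ be the number of judgments in $t$.

To check (7), suppose $D(t)\le n$ and $w_0(t)>0$. By (11), agreement with the judgments in $t$ means exactly that $r$ specified signs are positive and $s$ other specified signs are negative, where $r+s\le n$. Write $(x)_k=x(x-1)\cdots(x-k+1)$. Among the vectors with $m+z$ positive signs, the fraction that agree is

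$$\frac{(m+z)_r\,(m-z)_s}{(2m)_{r+s}}.$$

When $\theta=0$, the other factors in (13) do not depend on $\sigma$. Taking $z=d,-d,0$ and using (10),

$$\frac{w_+(t)\,w_-(t)}{w_0(t)^2}=\prod_{i=0}^{r-1}\Big(1-\frac{d^2}{(m-i)^2}\Big)\prod_{i=0}^{s-1}\Big(1-\frac{d^2}{(m-i)^2}\Big)\ge(1-\gamma^2)^n\ge\delta.$$

By Lemma 4, the average of $\mathbb E_{0,\sigma}J$ over the vectors with $\bar\sigma=0$ is at least $\sum_tw_0(t)D(t)\ge\Lambda/40$.

**One instance.** Some $\sigma^*$ with average zero therefore has $\mathbb E_{0,\sigma^*}J\ge\Lambda/40$. It also satisfies (14), so both inequalities in (6) hold on the instance $(0,\sigma^*)$. □
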